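# Optimizing over the Spectrahedron in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider semidefinite programs in an $n\times n$ matrix whose constraints prescribe single entries and whose objective is a sum of convex quadratic functions of single entries. We show that they can be solved in time $(n^{\omega}/\varepsilon)^{1+o(1)}$, where $\omega$ is the exponent of matrix multiplication. The computed primal and dual solutions satisfy all entrywise conditions exactly. They miss semidefiniteness only by an $\varepsilon$-fraction of the *average* eigenvalue allowed by the trace bounds. As a consequence, the Lovász theta function of any graph can be approximated within a factor $1+\varepsilon$ in the same time. For dense graphs this improves the best bound known to us by a factor of almost $n$. We also compute the entire regularization path of least squares matrix completion over the growing spectrahedron, with relative error $\varepsilon$, in time $(n^{\omega}/\varepsilon^{1.5})^{1+o(1)}$. This bound does not depend on the trace, on the curvature, or on the pattern of observed entries.

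## 1 Introduction

We give an algorithm for semidefinite programs (SDPs) in which every constraint and every term of the objective involves a single entry of the matrix variable. There may be on the order of $n^2$ constraints. Nevertheless, for constant relative accuracy the whole algorithm costs as much as one product of two $n\times n$ matrices, up to a subpolynomial factor. It takes about $n/\varepsilon$ steps, as standard first-order methods do. But a typical step changes the iterate by a matrix of very small rank, and reads only a few rows of the input.

There are two ingredients. The first is a multilevel version of matrix multiplicative weights. It updates a part of rank about $k$ once in $k$ steps, and it tolerates large, even adversarial, errors in its feedback. The second is a sampling procedure that supplies this feedback without forming the iterates.

**Motivation.** Giesen, Jaggi and Laue [10] minimize a convex function over the growing spectrahedron $\mathcal S_t=\{X\succeq0 : \mathrm{Tr}(X)\le t\}$. For matrix completion with $N$ observed entries they use Hazan's algorithm [13] to reach additive error $\varepsilon$ in time $\tilde O(N/\varepsilon^{1.5})$ for one value of $t$, and $\tilde O(N/\varepsilon^{2.5})$ for all values. The hidden constants are polynomial in the trace; the curvature constant alone is $t^2$. A matrix with entries of order one has trace of order $n$, so these constants grow with the matrix. We ask what the problem costs when nothing is hidden.

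A basic test case is to complete a partially known correlation matrix,

$$\text{find } X\succeq 0 \quad\text{with}\quad X_{ii}=1 \text{ for all } i,\qquad X_{ij}=Y_{ij}\text{ for all }(i,j)\in\Omega. \tag{1}$$

Given that a solution exists, we want a matrix with the prescribed entries and $X\succeq-\varepsilon I$. Relative to the trace, this is an accuracy of $\varepsilon/n$. The standard guarantees for first-order methods therefore require about $n/\varepsilon$ eigendecompositions. The same happens for the Lovász theta function [18], one of the classical SDPs. Our main result, Theorem 2, removes the factor $n$.

**Related Work.** The methods of Nemirovski [20] and Nesterov [21] approximate the theta function of a graph with $m$ edges within a factor $1+\varepsilon$ using $\tilde O(\sqrt m/\varepsilon)$ eigendecompositions. For dense graphs this takes time $\tilde O(n^{\omega+1}/\varepsilon)$, the best bound that we know of. Chan, Chang and Raman [3] obtain $\tilde O(n^5/\varepsilon^2)$ by matrix multiplicative weights. Interior point methods depend only polylogarithmically on $1/\varepsilon$, but for $\Theta(n^2)$ constraints their best bounds are $n^{4.5}$ or more [14,24]. The nearly linear and sublinear solvers of [2,8,15] depend polynomially on a width parameter, which is polynomial in $n$ for our problems.

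We use several known ideas. The residual in Section 2 is that of the Douglas–Rachford method [17], which underlies alternating direction solvers for SDPs [26]. Our potential is a piecewise polynomial relative of the matrix exponential [2] and the matrix hyperbolic cosine [9]. Amortizing updates of different ranks is familiar from interior point methods [4,16]. Lemma 5 is assembled from standard row sampling arguments [5,6,7]; see [19] for related sublinear algorithms. That about $1/\sqrt\varepsilon$ solutions cover a regularization path is known from [11]. What is new is the multilevel method, its robustness (Lemma 4), and the resulting running times.

**Notation.** We write $A\bullet B=\mathrm{Tr}(A^TB)$, and $A\circ B$ for the entrywise product. The spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. Scalar functions act on a symmetric matrix through its eigenvalues. In particular, $A=A_+-A_-$ with $A_\pm\succeq0$ and $A_+A_-=0$.

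We let $\omega\in[2,3]$ be any constant such that $n\times n$ matrices can be multiplied in time $O(n^\omega)$. One may take $\omega=2.372$ [1], or any $\omega>9/4$ by the preprint [22]. Time counts arithmetic operations on reals, including comparisons, square roots and random draws. We do not analyze bit complexity. The $\tilde O$ notation hides powers of $\log(n/\varepsilon)$, and *high probability* means probability $1-O(1/n)$.

## 2 Entrywise semidefinite programs

We consider problems of the form

$$\min_{X\succeq0}\; f(X),\qquad f(X)=\sum_{i,j}f_{ij}(X_{ij}), \tag{2}$$

where each $f_{ij}=f_{ji}$ is of one of two kinds. It is either a function $\frac a2x^2+cx+\text{const}$ with $a\ge0$, or it prescribes a value $y$, meaning that it is zero at $y$ and infinite elsewhere.

For symmetric matrices $X$ and $S$, the condition that $S$ is a subgradient of $f$ at $X$ is a linear equation

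$$\alpha\circ X-\beta\circ S=b,\qquad \alpha_{ij},\beta_{ij}\ge0,\quad \alpha_{ij}+\beta_{ij}=1. \tag{3}$$

Here $(\alpha_{ij},\beta_{ij},b_{ij})$ is $(a,1,-c)/(1+a)$ for the first kind and $(1,0,y)$ for the second.

**Definition 1.** *A pair $(X,S)$ of symmetric matrices is* matched *if it satisfies Equation (3). It is* optimal *if in addition $X\succeq0$, $S\succeq0$ and $X\bullet S=0$.*

Matched pairs are certificates. If $(X,S)$ is matched, $X\bullet S\le0$ and $S\succeq-\eta I$, then every $X'\succeq0$ satisfies

$$f(X')\;\ge\; f(X)+S\bullet(X'-X)\;\ge\; f(X)-\eta\,\mathrm{Tr}(X'). \tag{4}$$

For arbitrary symmetric $P$ and $Q$ we define the *residual*

$$R(P,Q):=b-\alpha\circ P+\beta\circ Q .$$

**Lemma 1.** *The function $X\bullet S$ is convex on the affine space of matched pairs. If $P,Q\succeq0$ and $R=R(P,Q)$, then $(P+R,\,Q-R)$ is matched, and every optimal pair $(X^*,S^*)$ satisfies*

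$$(P+R)\bullet(Q-R)\;\ge\;-R\bullet(X^*-S^*).$$

*Proof.* For two matched pairs we have $\alpha\circ(X-X')=\beta\circ(S-S')$. Hence $(X-X')\bullet(S-S')\ge0$, entry by entry, which gives convexity. The pair $(P+R,Q-R)$ is matched because $\alpha_{ij}+\beta_{ij}=1$. Now expand $(P+R-X^*)\bullet(Q-R-S^*)\ge0$, and use $P\bullet S^*\ge0$, $X^*\bullet Q\ge0$ and $X^*\bullet S^*=0$. □

We will produce semidefinite pairs $(P_k,Q_k)$ whose average residual is small in spectral norm, and output the average of the corresponding matched pairs.

## 3 Matrix multiplicative weights revisited

The algorithm has $T=2^L$ steps, $L\ge1$. A *window* of level $\ell$ is a dyadic subinterval of $\{1,\dots,T\}$ of length $2^\ell$. The window of level $L$ is the *root*. We fix

$$h_\ell=\frac{4n}{2^\ell},\qquad \kappa=\frac1{2^{14}L^2},\qquad \delta=\frac1{2L},\qquad \gamma_\ell=\frac{\kappa}{4n}(1-\delta)^\ell ,$$

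so that $\gamma_0/2\le\gamma_\ell\le\gamma_0$ for $\ell\le L$. We write $h_v$ and $\gamma_v$ for the values at the level of a window $v$. We also use the functions

$$\mathrm{sh}(x)=\mathrm{sign}(x)\,(|x|-1)_+,\qquad c(x)=\mathrm{sign}(x)\min(x^2,1).$$

Every window $v$ gets a symmetric *state* $M_v$. The states define the iterates, the residuals and their sums,

$$P_k=\sum_{v\ni k}h_v\,c(M_v)_+,\quad Q_k=\sum_{v\ni k}h_v\,c(M_v)_-,\quad R_k=R(P_k,Q_k),\quad G_v=\sum_{k\in v}R_k .$$

The matrices $P_k,Q_k,R_k$ are not formed step by step. The states are updated using only symmetric estimates $\hat G_v$. We call an estimate *admissible* if

$$\|\hat G_v-G_v\|\le n\sqrt{|v|/T}\qquad\text{and}\qquad\|\hat G_v\|_F\le\|G_v\|_F. \tag{5}$$

---

**Algorithm 1** MultilevelSDP

**Input:** Matrices $\alpha,\beta,b$ and the depth $L$.
**Output:** A matched pair $(X,S)$.

1. Set $M_{\rm root}=0$ and call Visit(root).
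2. Return $X=\frac1T\sum_k(P_k+R_k)$ and $S=\frac1T\sum_k(Q_k-R_k)$.

**Visit($u$):** If $|u|=1$, return. Otherwise let $v,w$ be the left and right half of $u$.

1. Set $M_v=\mathrm{sh}(M_u)$ and call Visit($v$).
2. Obtain an estimate $\hat G_v$.
3. Set $M_w=M_v+\gamma_u\hat G_v$ and call Visit($w$).

---

Shrinking removes all eigenvalues of absolute value at most one, and this keeps the states of short windows of low rank. When a window ends, its descendants no longer influence the states, and one estimate for the whole window replaces their estimates.

For the analysis, define even convex functions by $\varphi_{-1}=0$ and

$$\varphi_\ell(x)=h_\ell\int_0^x c\;+\;\varphi_{\ell-1}(\mathrm{sh}(x)),\qquad\text{so that}\qquad \varphi_\ell'(x)_\pm=h_\ell\,c(x)_\pm+\varphi'_{\ell-1}(\mathrm{sh}(x))_\pm. \tag{6}$$

We omit the level when it is clear. Let $g=\mathrm{sign}(\varphi')\sqrt{|\varphi'|}$, and put

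$$\Phi(A)=\mathrm{Tr}\,\varphi(A),\qquad D(A,B)=\Phi(A)-\Phi(B)-\varphi'(B)\bullet(A-B),$$

$$m(A)=\|g(A)\|_F,\qquad \rho(A,B)=\|g(A)-g(B)\|_F .$$

The function $\Phi$ is convex, and $D\ge0$.

**Lemma 2.** *At every level $\ell\ge0$, all symmetric $A,B$ satisfy the following.*

*(a) $\rho(A,B)^2\le32D(A,B)+h\|A-B\|_F^2$.*

*(b) If $\|A-B\|\le\frac14$, then $\rho(A,B)\le8\|A-B\|\,m(A)+2\sqrt h\,\|A-B\|_F$.*

*(c) $\sum_\pm\|g(A)_\pm-g(B)_\pm\|_F^2\le\rho(A,B)^2$, and $\sum_\pm\|\varphi'(A)_\pm-\varphi'(B)_\pm\|_*\le(m(A)+m(B))\,\rho(A,B)$.*

*(d) $\Phi_\ell(A+B)-\Phi_\ell(A)\le h\,c(A)\bullet B+h\|B\|_F^2+\Phi_{\ell-1}(\mathrm{sh}(A)+B)-\Phi_{\ell-1}(\mathrm{sh}(A))$.*

*Proof.* On $[j,j+1]$ with $0\le j\le\ell$ we have $\varphi'(x)=h\,(2^j-1+2^j(x-j)^2)$, and $\varphi'$ is constant beyond $\ell+1$. So for $|x|\le1$ we have $g(x)=\sqrt h\,x$ and $\varphi''\le2h$. For $|x|>1$ we have $|\varphi'|\ge h$, and almost everywhere $\varphi''\le4|\varphi'|$ and $g'\le2|g|$.

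Let $(a_i,x_i)$ and $(b_j,y_j)$ be orthonormal eigenpairs of $A$ and $B$. Each of $D(A,B)$, $\rho(A,B)^2$ and $\|A-B\|_F^2$ equals the sum of its scalar version at $(a_i,b_j)$, with weights $(x_i^Ty_j)^2$.

(a) It thus suffices to treat scalars $a,b$. The claim is clear if $|a|,|b|\le1$. Otherwise let $z=\max(g(a)^2,g(b)^2)\ge h$. Between $a$ and $b$ we have $\varphi''\le4z$, and therefore $D(a,b)\ge(\varphi'(a)-\varphi'(b))^2/(8z)$. Since $\varphi'=g|g|$, we also have $|\varphi'(a)-\varphi'(b)|\ge\frac12\sqrt z\,|g(a)-g(b)|$. This gives (a).

(b) The bounds on $g'$ give $(g(a)-g(b))^2\le(h+4g(a)^2+4g(b)^2)(a-b)^2$. With $E=A-B$, the weighted sum of these inequalities is

$$\rho^2\le h\|E\|_F^2+4\|g(A)E\|_F^2+4\|Eg(B)\|_F^2 .$$

Hence $\rho\le\sqrt h\|E\|_F+2\|E\|(2m(A)+\rho)$, and we solve for $\rho$.

(c) Let $U=g(A)$ and $V=g(B)$. The first claim follows from $(U_+-V_+)\bullet(U_--V_-)\le0$. For the second, use $\|U_\pm^2-V_\pm^2\|_*\le(\|U_\pm\|_F+\|V_\pm\|_F)\|U_\pm-V_\pm\|_F$ and the Cauchy–Schwarz inequality.

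(d) Since $c'\le2$, the weighted sum formula bounds the change of the first summand of $\varphi_\ell$ in (6) by $h\,c(A)\bullet B+h\|B\|_F^2$. For the second summand, $\|A-\mathrm{sh}(A)\|\le1$ and Weyl's inequality give $|\mathrm{sh}(\lambda_i(A+B))|\le|\lambda_i(\mathrm{sh}(A)+B)|$ for all $i$. □

From now on $u$ is a window with left half $v$ and right half $w$. We define

$$A_v=M_v+\gamma_uG_v,\qquad A_w=M_w+\gamma_uG_w,\qquad E_u=\gamma_u(\hat G_v-G_v).$$

Then $M_w=A_v+E_u$ and $M_v+\gamma_uG_u=A_w-E_u$. Using the functions at the level of $v$ and $w$, we measure the movement inside $u$ by

$$p_u=\rho(M_v,A_v)+\rho(A_v,M_w)+\rho(M_w,A_w)+\rho(A_w,A_w-E_u),$$

and put $\Delta_w^\pm=\varphi'(M_w)_\pm-\varphi'(M_v)_\pm$. Finally, let $\Pi=\sum_up_u^2$, and let $\mu$ be the largest value of $m$ at any state, each taken at its own level.

The next lemma shows that little movement keeps the iterates small and nearly complementary.

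**Lemma 3.** *We have $\mu^2\le L\Pi$ and $\sum_kP_k\bullet Q_k\le16nL\Pi$. Moreover, $P_k=\sum_w\Delta_w^+$ and $Q_k=\sum_w\Delta_w^-$, where the sums run over all right halves $w$ that contain $k$.*

*Proof.* The root has state zero. By (6) we have $m(M_v)\le m(M_u)$, and by the triangle inequality $m(M_w)\le m(M_v)+p_u$. Summing along a path of length at most $L$ gives $\mu^2\le L\Pi$.

Fix $k\in u$, and let $u=u_0\supset u_1\supset\dots\supset u_r=\{k\}$ be the windows between them. Put

$$V_j=\sum_{i=1}^jh_{u_i}c(M_{u_i})_++\varphi'(\mathrm{sh}(M_{u_j}))_+,$$

with $\varphi$ taken one level below $u_j$. Since $\varphi_{-1}=0$, the matrix $V_r$ is the part of $P_k$ contributed by windows strictly inside $u$. By (6), we obtain $V_{j+1}$ from $V_j$ by replacing $\mathrm{sh}(M_{u_j})$ with $M_{u_{j+1}}$ in the last term. This changes nothing if $u_{j+1}$ is a left half, and adds $\Delta^+_{u_{j+1}}$ otherwise. Taking $u$ to be the root proves the formula for $P_k$. The formula for $Q_k$ is symmetric.

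Let $C=c(M_u)_-$. Then $0\preceq C\preceq I$ and $C\bullet V_0=0$. The last term of $C\bullet V_j$ has the form $\|C^{1/2}g(\cdot)_+\|_F^2$, and the other terms are nonnegative. By Lemma 2(c), the replacement changes $\sqrt{C\bullet V_j}$ by at most $p_{u_j}$. Hence $C\bullet V_r\le L\sum_{j<r}p_{u_j}^2$, and the same holds with the signs exchanged.

Now expand $P_k\bullet Q_k$ into pairs of windows, and group the terms by the larger window. Terms with equal windows vanish. Summing over $k$ gives

$$\sum_kP_k\bullet Q_k\;\le\;2L\sum_{u'}|u'|\,p_{u'}^2\sum_{u\supseteq u'}h_u\;\le\;16nL\Pi. \qquad\square$$

The following inequality is the core of the analysis. Each level uses a slightly larger step size than the level above it. By convexity this yields a surplus, which pays both for the errors of the estimates and for the loss of complementarity.

**Lemma 4.** *Let all estimates be admissible, and let $q=\Phi_L(\gamma_LG_{\rm root})/\gamma_L$. Then*

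$$q+8nL\Pi+\tfrac12\sum_k\|R_k\|_F^2\;\le\;-\sum_k(P_k+R_k)\bullet(Q_k-R_k).$$

*Proof.* For every window $x$ let $z_x=\gamma_0\sqrt{h_x}\,\|G_x\|_F$, and let $F=\sum_xz_x^2$. Since $\|G_x\|_F^2\le|x|\sum_{k\in x}\|R_k\|_F^2$,

$$F\le\gamma_0\kappa(L+1)\sum_k\|R_k\|_F^2\le\frac{\gamma_0}4\sum_k\|R_k\|_F^2. \tag{7}$$

For $x$ other than the root let $D_x=D(M_x,A_x)$, and let $\mathcal D=\sum_xD_x$. Write $e_u=\|E_u\|$. Admissibility gives

$$e_u\le\tfrac\kappa4\sqrt{|v|/T},\qquad\sum_ue_u^2\le\tfrac{\kappa^2L}{16},\qquad\sqrt{h_v}\,\|E_u\|_F\le2z_v.$$

We first bound the movement. Let $a_x=\rho(M_x,A_x)$, so that $a_x^2\le32D_x+z_x^2$ by Lemma 2(a). We have $m(A_x)\le\mu+a_x$ and $8e_u\le1$. Applying Lemma 2(b) to the second and fourth term of $p_u$ therefore gives

$$p_u\le2a_v+2a_w+8z_v+16e_u\mu .$$

Squaring, summing and using $\mu^2\le L\Pi$ yields $\Pi\le512(\mathcal D+F)+64\kappa^2L^2\Pi$. Thus $\Pi\le2^{10}(\mathcal D+F)$, which implies

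$$\delta\mathcal D\ge8\kappa L\Pi-F. \tag{8}$$

Next we telescope the potentials. For a window $x$ of level $\ell$ let

$$q_x=\big(\Phi_\ell(M_x+\gamma_xG_x)-\Phi_\ell(M_x)\big)/\gamma_x,$$

so that $q_{\rm root}=q$. If $x$ is a half of $u$, then $A_x=\delta M_x+(1-\delta)(M_x+\gamma_xG_x)$. Expanding $\Phi$ around $A_x$ at these two points and dropping one nonnegative divergence gives

$$\Phi(A_x)-\Phi(M_x)\le\gamma_uq_x-\delta D_x. \tag{9}$$

By Lemma 2(d), with $\Phi$ at the level of the halves,

$$\gamma_uq_u\le\gamma_uh_u\,c(M_u)\bullet G_u+\gamma_u^2h_u\|G_u\|_F^2+\Phi(A_w-E_u)-\Phi(M_v).$$

The last difference equals $[\Phi(A_v)-\Phi(M_v)]+[\Phi(A_w)-\Phi(M_w)]+\xi_u$, where

$$\begin{aligned}\xi_u&=[\Phi(M_w)-\Phi(A_v)]+[\Phi(A_w-E_u)-\Phi(A_w)]\\&\le\big(\varphi'(M_w)-\varphi'(A_w-E_u)\big)\bullet E_u\;\le\; e_u(2\mu+p_u)\,p_u\end{aligned}$$

by convexity and Lemma 2(c). The error $E_u$ thus enters only in a product with the movement. Together with (9) we obtain

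$$q_u\le q_v+q_w+h_u\,c(M_u)\bullet G_u+\frac{z_u^2+2e_u(2\mu+p_u)p_u-\delta(D_v+D_w)}{\gamma_0}.$$

For a window $x$ of level zero, Lemma 2(d) gives $q_x\le h_xc(M_x)\bullet G_x+z_x^2/\gamma_0$.

We add these inequalities over all windows. The linear terms sum to $\sum_k(P_k-Q_k)\bullet R_k$. Since $2\mu+p_u\le3\sqrt{L\Pi}$, the Cauchy–Schwarz inequality gives $\sum_ue_u(2\mu+p_u)p_u\le\kappa L\Pi$. Using (8), then (7) and $\kappa/\gamma_0=4n$, we get

$$\begin{aligned}q&\le\sum_k(P_k-Q_k)\bullet R_k+\frac{2F-6\kappa L\Pi}{\gamma_0}\\&\le\sum_k(P_k-Q_k)\bullet R_k+\tfrac12\sum_k\|R_k\|_F^2-24nL\Pi .\end{aligned}$$

Adding the bound $\sum_kP_k\bullet Q_k\le16nL\Pi$ of Lemma 3 proves the claim. □

**Theorem 1.** *Assume that there is an optimal pair with $\mathrm{Tr}(X^*)\le n$ and $\mathrm{Tr}(S^*)\le n$, and that all estimates are admissible. Then Algorithm 1 returns a matched pair with*

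$$X\bullet S\le0\qquad\text{and}\qquad X,\,S\succeq-\frac{2^{19}nL^3}{T}\,I .$$

*Furthermore, $\sum_k\|R_k\|_F^2=O(n^2L^3)$ and $\mu^2\le L\Pi=O(nL^3)$.*

*Proof.* The output is an average of matched pairs. All terms on the left of Lemma 4 are nonnegative, so the convexity in Lemma 1 gives $X\bullet S\le0$.

Let $G=G_{\rm root}$. Since $\|X^*-S^*\|_*\le2n$, Lemmas 1 and 4 give

$$q+8nL\Pi+\tfrac12\sum_k\|R_k\|_F^2\le2n\|G\|. \tag{10}$$

We have $\varphi_L'\ge4n$ beyond $L+1$, so $q\ge4n\,(\|G\|-(L+1)/\gamma_L)$. Hence $\|G\|\le2(L+1)/\gamma_L\le2^{19}nL^3$. The remaining claims follow from $X\succeq G/T$, $S\succeq-G/T$ and Inequality (10). □

## 4 Estimating the residuals

We say that a symmetric matrix has *size* $r$ if it is stored as a sum of $r$ matrices $\pm xx^T$. For $r\le n$ we can orthonormalize the vectors and diagonalize the matrix in time $\tilde O(nr^{\omega-1})\le\tilde O(n^{\omega-1}r)$. For $r>n$ the second bound still holds, by forming the matrix explicitly. Likewise, any $k\le n$ of its rows can be computed in time $\tilde O(n^{\omega-1}(r+k))$. So it suffices to show that all sizes and sample counts add up to about $T$. We treat eigendecompositions as exact until Remark 1.

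An entrywise product with $\alpha$ or $\beta$ destroys low rank. It can nevertheless be approximated from a few rows.

**Lemma 5.** *Let $P,Q$ be symmetric of size $r$, let $A=\beta\circ Q-\alpha\circ P$, and let $\nu=\|P\|_*+\|Q\|_*$. Given $\zeta>0$ and $T\ge2n$, we can compute with probability at least $1-T^{-3}$ a symmetric matrix $\hat A$ with $\|\hat A-A\|\le\zeta$, of size*

$$k=\tilde O\big(1+\nu/\zeta+\|A\|_F^2/\zeta^2\big),$$

*in time $\tilde O(n^{\omega-1}(r+k))$. Here $\tilde O$ hides powers of $\log T$.*

*Proof.* We use the following sampling fact. Let $H$ have at most $2n$ columns, let its rows satisfy $\|H_i\|^2\le u_i$, and let $U=\sum_iu_i$ and $\lambda>0$. Draw $k=O((1+U/\lambda)\log T)$ rows independently with probabilities $u_i/U$, and scale them by $\sqrt{U/(ku_i)}$. With probability at least $1-T^{-5}$ the resulting matrix $\tilde H$ satisfies

$$\tfrac12(H^TH+\lambda I)\preceq\tilde H^T\tilde H+\lambda I\preceq\tfrac32(H^TH+\lambda I). \tag{11}$$

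Indeed, after conjugation by $(H^TH+\lambda I)^{-1/2}$ the sampled outer products are positive semidefinite, have norm at most $a=U/(k\lambda)$, and have total expectation at most $I$. By the matrix Bernstein inequality [25], such a sum deviates from its mean by more than $\frac12$ in norm with probability at most $4n\,e^{-1/(10a)}$. We merge repeated rows, which leaves $\tilde H^T\tilde H$ unchanged.

We apply this fact three times. First we estimate the row norms of $A$. Let $d$ be the diagonal of $P_++P_-+Q_++Q_-$. Then $\sum_id_i=\nu$ and $A_{ij}^2\le d_id_j$, so indices with $d_j=0$ can be ignored. Apply (11) to the $j$-th column $A_j$, with $u_i=d_id_j$ and $\lambda=d_j\zeta$. One sample of $\tilde O(1+\nu/\zeta)$ rows serves all $j$. Doubling the middle term of (11) gives numbers $u_j$ with

$$\|A_j\|^2\le u_j,\qquad U=\sum_ju_j\le3(\|A\|_F^2+\nu\zeta).$$

Second, apply (11) to $H=A$ with these numbers and $\lambda=\zeta^2/9$, and let $C=\tilde H^T$. Then $\|C\|_F^2\le U$, and every unit vector $y$ satisfies

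$$\min_x\ \|Cx-Ay\|^2+\lambda\|x\|^2=\lambda\,y^TA(CC^T+\lambda I)^{-1}Ay\le2\lambda .$$

Third, apply (11) to $H=(C\;\,A)$ with the row bounds $\|C_i\|^2+u_i$ and the same $\lambda$. Call the sample $(\tilde C\;\,\tilde A)$, and put

$$A'=C(\tilde C^T\tilde C+\lambda I)^{-1}\tilde C^T\tilde A .$$

For a unit vector $y$ let $\psi(x)=\|Cx-Ay\|^2+\lambda(\|x\|^2+1)$. We have $A'y=C\hat x$, where $\hat x$ minimizes the sampled version of $\psi$. By (11), $\psi(\hat x)\le3\min\psi\le9\lambda$. Thus $\|A'-A\|\le\zeta$, and we return the symmetric part of $A'$ in factored form. □

The sum $G_v$ involves states of high rank, so we do not apply Lemma 5 to it directly. In the difference between two nearby windows of the same level, these states and the matrix $b$ cancel.

Let $K=\lceil\sqrt L\rceil$. On each level, number the windows $v_0,v_1,\dots$ from left to right, and write $G_i$ for $G_{v_i}$. In base $2^K$, an index $i$ has $\mathrm{dep}(i)\le K$ nonzero digits. For $i>0$, let $\pi(i)$ be obtained by setting the lowest nonzero digit to zero. We run Algorithm 2 whenever a window has been completed.

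---

**Algorithm 2** Estimate

**Input:** A completed window $v_i$ of level $\ell$.
**Output:** The estimate $\hat G_i$.

1. Let $\zeta_i=6^{\mathrm{dep}(i)-K-1}\,n\sqrt{2^\ell/T}$.
2. If $i=0$, compute $B=G_0$ explicitly.
3. Otherwise, approximate $G_i-G_{\pi(i)}$ with error $\zeta_i$ by Lemma 5, and add $\hat G_{\pi(i)}$ to obtain $B$.
4. Return $\hat G_i=3\zeta_i\cdot\mathrm{sh}\big(B/(3\zeta_i)\big)$.

---

**Theorem 2.** *Let $t,s>0$ and $0<\varepsilon\le\frac12$ be given. Assume that Problem (2) has an optimal pair with $\mathrm{Tr}(X^*)\le t$ and $\mathrm{Tr}(S^*)\le s$. With probability at least $1-(\varepsilon/n)^2$ we can compute a matched pair with*

$$X\succeq-\varepsilon\,\frac tn\,I,\qquad S\succeq-\varepsilon\,\frac sn\,I,\qquad X\bullet S\le0$$

*in time*

$$\frac{n^\omega}{\varepsilon}\cdot2^{O(\sqrt{\log(n/\varepsilon)})}.$$

*Proof.* Replacing $f(X)$ by $\frac{n^2}{st}f(\frac tnX)$, we may assume that $t=s=n$. We run Algorithms 1 and 2 with the least $L\ge1$ for which $T=2^L\ge2^{19}nL^3/\varepsilon$. There are fewer than $2T$ calls of Lemma 5, each with fresh randomness. With the stated probability all of them succeed, and we assume this from now on.

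*Correctness.* We show by induction that $\|\hat G_i-G_i\|\le5\zeta_i$. Since $\zeta_{\pi(i)}=\zeta_i/6$, the matrix $B$ is within $2\zeta_i$ of $G_i$. Step 4 moves it by at most $3\zeta_i$, which completes the induction. By Weyl's inequality, $|\lambda_j(\hat G_i)|\le(|\lambda_j(G_i)|-\zeta_i)_+$ for all $j$. So the estimates are admissible, Theorem 1 applies, and

$$\mathrm{rank}(\hat G_i)\le\|G_i\|_F^2/\zeta_i^2 .$$

*Running time.* We write $\lesssim$ for an inequality up to a factor $2^{O(\sqrt L)}$. This absorbs the number of levels, so we may fix a level $\ell$.

Any gap between consecutive indices is crossed by at most $K2^K\lesssim1$ of the pairs $(\pi(i),i)$. Indeed, the pairs for which the lowest nonzero digit of $i$ is in position $j$ lie in aligned blocks of length $2^{K(j+1)}$, with fewer than $2^K$ of them per block. In particular, every index occurs in $\lesssim1$ pairs. Four sums have to be bounded.

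First, Theorem 1 gives

$$\sum_i\frac{\|G_i\|_F^2}{\zeta_i^2}\lesssim\frac T{n^2}\sum_k\|R_k\|_F^2\lesssim T .$$

This bounds the sizes of all estimates, counted at each use. It also bounds the terms $\|A\|_F^2/\zeta^2$ in all calls of Lemma 5.

Second, the rank of $M_v=\mathrm{sh}(M_u)$ is the number of eigenvalues of $M_u$ outside $[-1,1]$. This is at most $\mu^2/h_u\lesssim|u|$. The rank of $M_w$ exceeds that of $M_v$ by at most $\mathrm{rank}(\hat G_v)$. We store the states in diagonalized form. Then all states, and all matrices $\Delta^\pm_w$, have total size $\lesssim T$.

Third, by Lemma 3 we have $G_i-G_{\pi(i)}=\beta\circ Q-\alpha\circ P$ with

$$P=\sum_w\theta_{iw}\Delta_w^+,\qquad Q=\sum_w\theta_{iw}\Delta_w^-,\qquad\theta_{iw}=|w\cap v_i|-|w\cap v_{\pi(i)}| .$$

These are the matrices passed to Lemma 5. The windows $w$ that occur are descendants or ancestors of $v_i$ or $v_{\pi(i)}$, so their states are known. For fixed $w$, the number $|w\cap v_j|$ equals $\min(|w|,2^\ell)$ on an interval of indices $j$ and is zero elsewhere. Thus $\theta_{iw}\ne0$ only for the $\lesssim1$ pairs that cross an end of this interval. The sizes $r$ in all calls therefore sum to $\lesssim T$.

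Fourth, we have $|\theta_{iw}|\le\sqrt{2^\ell|w|}$. Lemma 2(c) gives $\|\Delta_w^+\|_*+\|\Delta_w^-\|_*\le2\mu p_u$, where $u$ is the parent of $w$. Hence the terms $\nu/\zeta$ in all calls sum to

$$\lesssim\frac{\sqrt T}n\,\mu\sum_u\sqrt{|u|}\,p_u\;\le\;\frac{\sqrt T}n\,\mu\sqrt{LT\,\Pi}\;\le\;\frac Tn\,L\Pi\;\lesssim\; T .$$

All updates and estimates for $i>0$ thus take time $\lesssim n^{\omega-1}T$. The output and the one matrix $G_0$ per level are obtained by expanding matrices of size $\lesssim T$. Since $T\ge n$, this also takes time $\lesssim n^{\omega-1}T$. Finally, $T\lesssim n/\varepsilon$ and $L=O(\log(n/\varepsilon))$. □

*Remark 1.* Exact eigendecompositions are not needed. A symmetric $r\times r$ matrix can be diagonalized with relative backward error $\tau$ in time $r^\omega\,\mathrm{polylog}(r/\tau)$ [23]. After orthonormalization, the result is an exact decomposition of a nearby symmetric matrix. We take $\tau=T^{-C}$ for a large constant $C$. The perturbations of $P$, $Q$ and $B$ then fit into the slack $\zeta_i/6$ in the bound $\|B-G_i\|\le2\zeta_i$. A perturbation of $M_w$ is a perturbation of $\hat G_v$, and occurs only if $\hat G_v\ne0$. In that case both conditions in (5) hold with inverse polynomial slack, because $5\zeta_i\le\frac56n\sqrt{2^\ell/T}$ and $\|\hat G_i\|_F^2\le\|G_i\|_F^2-\zeta_i^2$.

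Problem (1) is an immediate special case of Theorem 2, with $S^*=0$ and $t=s=n$.

## 5 Applications

### 5.1 The Lovász theta function

Consider a graph on $n$ vertices with nonnegative vertex weights, scaled so that the largest is one. Let $a$ be the vector of the square roots of the weights. The weighted theta function is

$$\vartheta=\max_Z\ a^TZa=\min_Y\ \lambda_{\max}(aa^T+Y). \tag{12}$$

The maximum is over all $Z\succeq0$ of trace one that vanish on the edges. The minimum is over all symmetric $Y$ that are supported on the edges. Both are attained [12,18], and $1\le\vartheta\le n$.

**Theorem 3.** *With high probability, in time $n^\omega\varepsilon^{-1}2^{O(\sqrt{\log(n/\varepsilon)})}$, we can compute feasible matrices $Z$ and $Y$ in (12) whose values are within a factor $1+\varepsilon$ of each other.*

*Proof.* We use matrices indexed by $0,\dots,n$. Prescribe $X_{00}=1$ and $X_{ij}=0$ on the edges, and otherwise let

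$$f(X)=\sum_{i\ge1}(X_{ii}-2a_iX_{0i}).$$

In a matched pair we have $S_{ii}=1$ and $S_{0i}=-a_i$ for $i\ge1$, and $S_{ij}=0$ on the non-edges. Hence $X\bullet S=S_{00}+f(X)$. Optimal solutions $Z^*,Y^*$ of (12) give the optimal pair

$$X^*=\begin{pmatrix}1&a^TZ^*\\Z^*a&\vartheta Z^*\end{pmatrix},\qquad S^*=\begin{pmatrix}\vartheta&-a^T\\-a&I-Y^*/\vartheta\end{pmatrix}.$$

Both matrices are semidefinite by their Schur complements, and their traces are $1+\vartheta$ and $n+\vartheta$.

Assume that $\varepsilon$ is below a small constant. Apply Theorem 2 with $s=2(n+1)$ and some $t$ with $1+\vartheta\le t\le n+1$. Let $Z'$ be the vertex block of $X+\frac{\varepsilon t}{n+1}I$, and let $x=(X_{0i})_{i\ge1}$. Then $Z'\succeq xx^T/(1+\varepsilon)$. So $Z=Z'/\mathrm{Tr}(Z')$ is feasible, with value at least

$$\frac{(a^Tx)^2}{(1+\varepsilon)\mathrm{Tr}(Z')}\ge\frac{2a^Tx-\mathrm{Tr}(Z')}{1+\varepsilon}\ge\frac{S_{00}-\varepsilon t}{1+\varepsilon}=:\vartheta^-.$$

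If $Z'=0$, then $\vartheta^-\le0$ and any feasible $Z$ will do.

Let $S'$ be the vertex block of $S$. From $S+2\varepsilon I\succeq0$ we get $(S_{00}+2\varepsilon)(S'+2\varepsilon I)\succeq aa^T$. So $Y=(S_{00}+2\varepsilon)(I-S')$ is feasible, with value at most $\vartheta^+:=(1+2\varepsilon)(S_{00}+2\varepsilon)$. Since $\vartheta^-\le\vartheta\le t$, we have $\vartheta^+-\vartheta^-=O(\varepsilon t)$.

Start with $t=n+1$, and halve $t$ and repeat as long as $1+\vartheta^+\le t/2$. This preserves $t\ge1+\vartheta$, and it stops after $O(\log n)$ runs with $t=O(\vartheta)$. Rescaling $\varepsilon$ completes the proof. □

For a perfect graph, the unweighted theta function equals the independence number [12]. A constant-factor estimate followed by rounding gives the following.

**Corollary 1.** *The independence number $k$ of a perfect graph can be computed exactly, with high probability, in time $k\,n^{\omega+o(1)}$.*

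### 5.2 Matrix completion over the growing spectrahedron

Let $\Omega$ be any symmetric set of off-diagonal positions, and let $Y\ne0$ be symmetric and supported on $\Omega$. For $\lambda>0$ consider

$$\mathrm{opt}(\lambda)=\min_{X\succeq0}\ \mathrm{err}(X)+\lambda\,\mathrm{Tr}(X),\qquad\mathrm{err}(X)=\tfrac12\sum_{(i,j)\in\Omega}(X_{ij}-Y_{ij})^2. \tag{13}$$

For bipartite $\Omega$ this is nuclear norm regularized matrix completion; see [10].

**Theorem 4.** *With high probability, in time $n^\omega\varepsilon^{-1.5}2^{O(\sqrt{\log(n/\varepsilon)})}$, we can compute $O(\varepsilon^{-1/2}\log(n/\varepsilon))$ positive semidefinite matrices such that, for every $\lambda>0$, one of them has value at most $(1+\varepsilon)\,\mathrm{opt}(\lambda)$ in Problem (13).*

*Proof.* We again assume that $\varepsilon$ is small, and rescale it at the end. Let $y=\max|Y_{ij}|$. The candidates $0$ and $Y+nyI$ show that $\mathrm{opt}(\lambda)\le n^2\min(y^2,\lambda y)$. At the position of a largest entry of $Y$, either $|X_{ij}|\ge y/2$ and so $\mathrm{Tr}(X)\ge y$, or $\mathrm{err}(X)\ge y^2/4$. Hence $\mathrm{opt}(\lambda)\ge\min(y^2/4,\lambda y)$.

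Fix $\lambda$, let $X^*$ be a minimizer, and let $Z^*$ be the restriction of $Y-X^*$ to $\Omega$. Then $(X^*,\lambda I-Z^*)$ is an optimal pair. Given $t\ge\mathrm{opt}(\lambda)/\lambda$, apply Theorem 2 with $s=\lambda n$. By (4), the feasible matrix $X+\frac{\varepsilon t}nI$ has value at most $\mathrm{opt}(\lambda)+2\varepsilon\lambda t$. Halving $t$ as in Theorem 3, $O(\log n)$ runs with accuracy $\Theta(\varepsilon)$ give a feasible $X_\lambda$ of value at most $(1+\varepsilon)\,\mathrm{opt}(\lambda)$.

This matrix remains good for nearby parameters. For $\theta\ge0$ we have $\theta Z^*\preceq\theta\lambda I$, so weak duality gives

$$\mathrm{opt}(\theta\lambda)\ge\theta\,Y\bullet Z^*-\theta^2\,\mathrm{err}(X^*),$$

with equality at $\theta=1$. Let $\Gamma(\theta)\ge0$ be the value of $X_\lambda$ at the parameter $\theta\lambda$, minus this lower bound. Since $\Gamma$ is quadratic, for $0\le\sigma\le\sqrt\varepsilon$ we get

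$$\Gamma(1+\sigma)=2\Gamma(1)+2\sigma^2\,\mathrm{err}(X^*)-\Gamma(1-\sigma)\le4\varepsilon\,\mathrm{opt}(\lambda).$$

As $\mathrm{opt}$ is nondecreasing, $X_\lambda$ has relative error at most $4\varepsilon$ on $[\lambda,(1+\sqrt\varepsilon)\lambda]$. We cover the range from $\lambda_0=\varepsilon^2y/n^4$ to $ny$ by $O(\varepsilon^{-1/2}\log(n/\varepsilon))$ such intervals.

It remains to treat the two ends. For $\lambda\ge ny$ the zero matrix is optimal. For $\lambda\le\lambda_0$, let $Z$ be the restriction of $Y-X_{\lambda_0}$ to $\Omega$. The upper bound on $\mathrm{opt}(\lambda_0)$ gives $\|Z\|_F\le2\varepsilon y/n$, and the lower bound gives $y\le\mathrm{opt}(\lambda_0)/\lambda_0$. Thus $X_{\lambda_0}+Z+\|Z\|_FI$ is feasible, has zero error, and has trace at most $(1+3\varepsilon)\,\mathrm{opt}(\lambda_0)/\lambda_0$. It serves all $\lambda\le\lambda_0$, because $\mathrm{opt}(\lambda)/\lambda$ is nonincreasing. □

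The same matrices also cover the parameterization by the trace. For every $t$ and every $X'\in\mathcal S_t$, some convex combination of them lies in $\mathcal S_{(1+\varepsilon)t}$ and has error at most $(1+\varepsilon)\,\mathrm{err}(X')$. Otherwise a strictly separating line in the plane of trace and error would give a value of $\lambda$ that contradicts Theorem 4.

## 6 Conclusion

Semidefinite programs with prescribed entries and entrywise quadratic objectives can be solved to constant relative accuracy at essentially the cost of one matrix product. This covers the Lovász theta function and the whole regularization path of matrix completion. If $\omega$ can be taken arbitrarily close to two, the running time is almost linear in the size of a dense input. We have not proved a matching lower bound, and our constants are far from practical. For very sparse inputs of small trace, the algorithm of [10] remains faster. Our estimates rely on the linearity of Equation (3), and we leave open whether entrywise inequalities and general convex losses can be handled in the same time.
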